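# LOSSLESS RANDOM FREEZE: DENSE DP-SGD FROM SPARSE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random freeze masks the gradients of differentially private SGD, trading lost signal against reduced noise. We show that the lost signal can be paid for entirely out of the privacy noise. Sparse gradients of a random minibatch suffice to reproduce the *distribution of the whole dense, full-batch training run*, for any loss and any optimizer. This follows from a general sampling theorem. If $\|X\|\le A$, then $(1+\alpha)\|\mathrm{Cov}\,X\|_{\rm op}+\tilde O_\alpha(A)$ independent copies of $X$ suffice to sample $\mathcal N(\mathbb EX,I)$. The bound has no dimension dependence and is polylogarithmic in the inverse total variation error. It is optimal for every distribution: the leading constant is sharp, and the second term is tight up to logarithms. We also determine, up to a constant factor, how many gradient entries an arbitrary adaptive method must read. For $n$ examples, $d$ parameters and noise multiplier $\sigma$, the answer is $\min\{nd,\ n\sqrt d/\sigma+n^2/\sigma^2\}$.

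## 1 INTRODUCTION

Models trained on personal data can reveal their training examples, and differential privacy is the standard protection (Dwork & Roth, 2014). We call two datasets neighbors if one arises from the other by replacing an example with a dummy whose gradient is zero.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors $D,D'$ and events $E$.*

Given gradients $g_1,\dots,g_n\in\mathbb R^d$, a step of DP-SGD (Abadi et al., 2016) releases

$$\sum_{i=1}^n \mathrm{clip}_C(g_i)+\mathcal N(0,\sigma^2C^2I),\qquad \mathrm{clip}_C(g)=g\min(1,C/\|g\|). \tag{1}$$

Here $n$ may be the size of the dataset or of a batch. The step processes $nd$ numbers and then hides most of their content under noise. Zhu & Blaschko (2021) exploit this with *random freeze*, which zeroes a random fraction $r$ of the coordinates before clipping. They observe that accuracy survives large freeze rates, and explain this by a trade-off between signal loss and perturbation moderation. Their work leaves a basic question: when can sparsity be had at no cost at all?

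We ask this in a strong form. Can the release have the same distribution as in the dense algorithm? Every privacy and accuracy guarantee would then carry over without further analysis.

Masking, minibatching and unbiased quantization all supply independent copies of a random vector whose mean is the desired sum. Measuring this vector in units of the noise leads to the following problem.

**Definition 2.** *A sampler draws independent copies of $X\in\mathbb R^d$, decides when to stop, and outputs $Y$. It is $(A,\beta)$-lossless if $\mathrm{TV}(Y,\mathcal N(\mathbb EX,I))\le\beta$ for every distribution with $\|X\|\le A$.*

Matrix norms are operator norms, and we write $\Lambda=\|\mathrm{Cov}\,X\|$. The sampler is not told $\Lambda$.

**Theorem 1.** *For all $A\ge1$ and $\alpha,\beta\in(0,1]$, Algorithm 1 is $(A,\beta)$-lossless in every dimension. Its expected number of samples is at most*

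$$(1+\alpha)\Lambda+O\!\left(A\,\alpha^{-3/2}\log^2\frac{2A}{\alpha\beta}\right). \tag{2}$$

The proof is in Appendix A. The two terms correspond to two natural requirements on an average of $N$ samples. Its variance should not exceed that of the noise, so $N\ge\Lambda$. A single sample should not move it by more than the noise, so $N\gtrsim A$. Theorem 1 says that essentially nothing else is needed, however non-Gaussian $X$ is.

### 1.1 RELATED WORKS

Zhu & Blaschko (2021), Mangold et al. (2022) and Zhang & Xie (2026) bound the optimization error of private methods that update a subset of coordinates. Chen et al. (2023) use random sparsification to match the order of the mean squared error of the Gaussian mechanism. Räisä et al. (2024) study the extra variance that minibatching adds to DP-SGD. These works compare errors or privacy parameters, rather than reproducing the dense output distribution.

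Hegazy et al. (2024) and Liu et al. (2024) do obtain exact noise distributions under compression. They design encoders that see each client's whole vector. Our sampler takes a given unbiased estimator, and most clients may never be contacted.

The closest results come from sampling. The algorithm of Gopi et al. (2022), specialized to linear losses, solves the problem of Definition 2 with $\tilde O(A^2)$ samples. Theorem 1 replaces $A^2$ by $A+\Lambda$, a quadratic improvement when $\Lambda\le A$. Subsampled zig-zag processes have an exact stationary law (Bierkens et al., 2019), but their cost depends on coordinatewise bounds.

We borrow three ideas:

- Subtracting the estimated gradient covariance from the injected noise appears in Langevin sampling (Ahn et al., 2012; Vollmer et al., 2016; Das et al., 2023). Section 3.1 shows that this alone does not give (2).
- Poisson products are a standard tool of exact simulation (Beskos & Roberts, 2005).
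- Lou et al. (2024) construct reductions between statistical models by truncating signed kernels.

### 1.2 OUR CONTRIBUTION

Our main contribution is Theorem 1. Its new ingredient is a small second sample, with random multipliers, that cancels all higher cumulants of the first sample at once. A stopping argument turns this cancellation into a dimension-free total variation bound.

Theorem 2 gives a lower bound for every individual distribution. Theorem 3 applies the sampler to random freeze, where masking *before* clipping provides the required bounds on every dataset. Theorem 4 finds the optimal number of gradient entries among all adaptive methods.

## 2 ANALYSIS OF LOSSLESS FREEZE

We first show that (2) is optimal, and then apply it to DP-SGD.

### 2.1 OPTIMALITY FOR EVERY DISTRIBUTION

**Theorem 2.** *There is a function $\kappa:[0,1/10]\to[1/8,1]$, with $\kappa(\beta)\to1$ as $\beta\to0$, such that the following holds. Let $A\ge1$ and $\beta\le1/10$. On every distribution with $\|X\|\le A$, the number $N$ of samples drawn by any $(A,\beta)$-lossless sampler satisfies*

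$$\mathbb EN\ge\max\{A/6,\ \kappa(\beta)(\Lambda-2A)\}.$$

The proof is in Appendix B. The optimal sample size is therefore always $\tilde\Theta(A+\Lambda)$. It is $(1+o(1))\Lambda$ when $\beta\to0$ and $\Lambda\gg A\log^2(A/\beta)$.

### 2.2 PAYING FOR SIGNAL LOSS WITH THE PERTURBATION

Let $d\ge2$ and $p=1-r\in\{1/d,2/d,\dots,1\}$. Let $m$ be a uniformly random mask with $pd$ ones. We mask, clip and rescale:

$$\hat g=p^{-1}\mathrm{clip}_{C\sqrt p}(m\odot g),\qquad \psi(g)=\mathbb E_m\hat g .$$

The map $\psi$ is a clipping rule. It satisfies $\|\psi(g)\|\le C$, and $\psi(g)=g$ whenever $\|g\|_\infty\le C/\sqrt d$ (Lemma 3). The corresponding dense step is

$$\sum_{i=1}^n\psi(g_i)+\mathcal N(0,\sigma^2C^2I). \tag{3}$$

Put $R=n/\sigma$. One sample is $X=(R/C)\hat g_i$, for a uniformly random example $i$ and a fresh mask. Thus $\sigma C\,\mathbb EX=\sum_i\psi(g_i)$.

**Theorem 3.** *Let $R\ge1$. Consider $T$ steps of (3), with gradients that depend arbitrarily on the example and the earlier releases. Replace each release by $\sigma C$ times the output of Algorithm 1, run with $A=R/\sqrt p$ and error $\beta/T$. Then:*

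1. *On every dataset, the sequence of releases is within total variation $\beta$ of the dense sequence.*
2. *Each step uses at most $(1+\alpha)\Lambda+\tilde O_\alpha(R/\sqrt p)$ masked gradients in expectation, where $\Lambda\le R^2$ is the covariance norm at that step.*
3. *If every $\|g_i\|_\infty\le C/\sqrt d$, then*

$$\Lambda\le R^2\left(\frac{\|\mathrm{Cov}_i\,g_i\|}{C^2}+\frac1{pd}\right). \tag{4}$$

The proof is in Appendix C. The two terms of (4) are the minibatch variance and the signal loss from freezing. In an ordinary unbiased update, both are added to the privacy noise. Here they replace part of it, one for one.

The order of masking and clipping matters. If we clipped first, the gradient $Ce_1$ would have second moment $C^2/p$ along $e_1$ after masking and rescaling. Masking first keeps every directional second moment at most $C^2$.

Ordinary clipping can be recovered with one random Hadamard rotation (Ailon & Chazelle, 2009).

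**Corollary 3.1.** *Using masks in a single randomly rotated basis, $T$ steps of (1) can be reproduced within total variation $2\beta$, with no assumption on the gradients. The cost is as in part 2 of Theorem 3, with $R$ multiplied by $O(\sqrt{\log(2ndT/\beta)})$.*

### 2.3 A CENTRAL LIMIT VIEW OF LOSSLESS FREEZE

Suppose $\mathrm{Cov}\,X\preceq I$ and $\|X\|=O(\sqrt d)$. Apply Theorem 1 to $\sqrt j\,X$. It produces $\mathcal N(\mathbb EX,I/j)$, within total variation $\beta$, from $(1+2\alpha)j$ samples in expectation, as soon as

$$j\gtrsim d\,\alpha^{-5}\log^4\frac{2j}{\alpha\beta}.$$

For comparison, the Wasserstein central limit theorem for the normalized sum has error $O(d\log j/\sqrt j)$ (Zhai, 2018). This is small only for $j\gg d^2$, and it decays polynomially. With a slightly modified average, a nearly linear sample size gives superpolynomially small error at almost the same worst-case variance.

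## 3 TECHNICAL DETAILS

Let $\phi_s$ be the density of $\mathcal N(0,s)$, let $\phi=\phi_1$, and let $\Phi$ be the standard normal distribution function. Set

$$\eta=\frac\alpha{31},\qquad L=4\log\frac{20A}{\eta\beta},\qquad \tau=\frac{24L^{3/2}}{\eta},\qquad M=\frac{\tau^2}{\eta}.$$

Define the signed density

$$q(t)=\left(1+M+\frac{Mt}{\tau^2}\right)\phi_{\tau^2}(t)-M\phi_{\tau^2-1}(t-1),$$

and let $\tilde q$ be its positive part, normalized to have mass one.

---

**Algorithm 1:** Lossless sampler

**Input:** Independent copies of $X$; norm bound $A$; slack $\alpha$; error $\beta$.

1. Let $\bar X$ be the average of $k=\lceil A\rceil$ samples.
2. With $k$ new samples, compute $\hat\lambda=\big\|\frac1k\sum_i(X_i-\bar X)(X_i-\bar X)^\top\big\|$. Set $\nu=(1+\eta)^3\hat\lambda+120AL^2\eta^{-3/2}$.
3. Independently draw $N_1\sim\mathrm{Poisson}(\nu)$ and $N_2\sim\mathrm{Poisson}(\nu/M)$. Draw new copies $v_1,\dots,v_{N_1},v_1',\dots,v_{N_2}'$ of $(X-\bar X)/\nu$.
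4. Set $S=\sum_iv_iv_i^\top+\tau^2\sum_jv_j'v_j'^\top$. If $\|S\|>1$, return $0$.
5. Draw independent $\zeta_j\sim\tilde q$ and $Z\sim\mathcal N(0,I)$. Return
$$Y=\bar X+\sum_iv_i+\sum_j\zeta_jv_j'+(I-S)^{1/2}Z.$$

---

All matrix operations take place in the span of the samples, so the linear algebra takes polynomial time.

### 3.1 THE ROLE OF THE SECOND SAMPLE

Define

$$f_1(x)=e^{\mathrm ix+x^2/2},\qquad f_2(x)=1-M\big(f_1(x)-1-\mathrm ix\big).$$

If the multipliers had density $q$, the conditional Fourier transform of $Y-\bar X$ would be

$$e^{-\|\xi\|^2/2}\prod_if_1(\langle v_i,\xi\rangle)\prod_jf_2(\langle v_j',\xi\rangle). \tag{5}$$

The two Poisson rates are chosen so that

$$\nu\big(f_1(x)-1\big)+\frac\nu M\big(f_2(x)-1\big)=\mathrm i\nu x. \tag{6}$$

Averaging (5) therefore gives exactly the Fourier transform of $\mathcal N(\mathbb EX-\bar X,I)$. The proof has to deal with two obstacles: $q$ is negative in its tails, and $I-S$ need not be a covariance matrix.

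The second sample cannot be dropped. Take $d=A\to\infty$ and $X=Ae_J$ with $J$ uniform, so that $\Lambda=A$. Run steps 3–5 with $\bar X=0$, $N_2=0$ and $\nu=cA$, where $\log A\le c=o(A^{1/4})$.

Outside an event of vanishing probability, the output coordinates equal the independent variables $Y_j=P_j/c+(1-P_j/c^2)_+^{1/2}Z_j$, with $P_j\sim\mathrm{Poisson}(c)$. Since $f_1(x)=1+\mathrm ix+\mathrm ix^3/3+O(x^4)$,

$$\mathbb Ee^{\mathrm i(Y_j-1)}=e^{-1/2}\Big(1+\frac{\mathrm i}{3c^2}\Big)+O(c^{-3}).$$

Thus $\sum_j\sin(Y_j-1)$ has mean of order $A/c^2\gg\sqrt A$. Under the target Gaussian its mean is zero, and both variances are at most $A$. The total variation error tends to one, although Theorem 1 needs only $\tilde O(A)$ samples.

### 3.2 RANDOM FREEZE VS. ADAPTIVE FREEZE

Theorem 2 treats the estimator as a black box. A method could instead choose which examples and coordinates to inspect, for instance by ranking what it has seen. In the worst case this saves at most logarithmic factors over Theorem 3 with $p=1/d$.

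**Theorem 4.** *Consider algorithms that adaptively read entries of $g_1,\dots,g_n\in[-C/\sqrt d,C/\sqrt d]^d$ in order to sample $\mathcal N(\sum_ig_i,\sigma^2C^2I)$.*

1. *An exact sampler reads at most $\min\{nd,\ 8(R\sqrt d+R^2)\}$ entries in expectation.*
2. *Suppose $\min\{R,\sqrt d\}\ge64$. Every algorithm with total variation error at most $1/2$ on all inputs reads $\Omega(\min\{nd,\ R\sqrt d+R^2\})$ entries in expectation on some input.*

The proof is in Appendix D. The upper bound uses classical Poisson rejection, which suffices here because the coordinates can be treated separately.

### 3.3 PER-EXAMPLE MASKS VS. SHARED MASKS

The original random freeze uses one mask for the entire batch. In that model, the best lossless rate can be found exactly.

**Proposition 5.** *Suppose the batch sum, in units of the noise, is $\theta\in[-s,s]^d$. One can sample $\mathcal N(\theta,I)$ exactly while leaving each coordinate of $\theta$ unread independently with probability $2\Phi(-s)$. No exact adaptive sampler leaves a larger expected fraction unread at any $\theta\in\{-s,s\}^d$.*

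The proof, also in Appendix D, uses the common-component decomposition known in privacy as the blanket (Balle et al., 2019).

## 4 RESULTS FOR TRAINING

**Privacy budget.** The dense run is $\mu$-Gaussian differentially private with $\mu=\sqrt T/\sigma$ (Dong et al., 2022). Whenever it is $(\varepsilon,\delta)$-private, Theorem 3 makes the sparse run $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-private. This holds on all datasets, because the covariance affects only the cost. No accountant for subsampling or compression is needed.

**Total density.** With one active coordinate, masking before clipping is coordinatewise clipping at $C/\sqrt d$. Each entry then requires only one partial derivative. By Theorem 4, an exact simulation of the entire full-batch run uses, on average,

$$O\big(\mu\sqrt{Td}+\mu^2n\big)$$

partial derivatives per example, in place of $Td$. When $d\gg\mu^2(T+n)$, this is a vanishing fraction of a single gradient.

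For scale, Zhu & Blaschko train a CNN with $d=550{,}000$, batches of $1000$ and $\sigma=1.54$. At these values, the sampler of Appendix D reproduces a coordinatewise clipped step while reading less than $1\%$ of the batch's gradient entries in expectation.

## 5 DISCUSSION AND CONCLUSIONS

Sampling error can be absorbed into Gaussian privacy noise once its covariance fits below that of the noise and individual contributions are small. This gives a threshold for lossless freezing, minibatching and unbiased compression that does not depend on the form of the loss.

The savings concern the gradient entries that are read or uploaded. The released update is dense. The aggregator must be trusted, and the masks, sampled examples and sample counts must remain secret. Corollary 3.1 also requires the norm of each sampled gradient.

We have not optimized the constants of Algorithm 1, which are large, and we report no experiments. The optimal logarithmic factor in the second term of (2) remains open.

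# A CORRECTNESS AND COST OF THE LOSSLESS SAMPLER

**Lemma 1.** *We have $\int e^{\mathrm itx}q(t)\,dt=e^{-\tau^2x^2/2}f_2(x)$ and $\|q-\tilde q\|_1\le6Me^{-2L}$.*

*Proof.* The Fourier transform of $q$ is

$$(1+M+\mathrm iMx)e^{-\tau^2x^2/2}-Me^{\mathrm ix-(\tau^2-1)x^2/2}.$$

This is the first claim, and it shows that $\int q=1$.

Put $z=2\sqrt L$, $h=1/\tau$ and $u=zh$. Then $h\le u\le1/4$ and $3Mu^3=1$. With $x=t/\tau^2$ and $Q=\phi_{\tau^2-1}(t-1)/\phi_{\tau^2}(t)$, we have

$$q(t)=\phi_{\tau^2}(t)\big(1-M(Q-1-x)\big)$$

and

$$\log Q=-\frac12\log(1-h^2)+\frac{x-x^2/2-h^2/2}{1-h^2}.$$

Suppose $|t|\le z\tau$, so that $|x|\le u$. Using $h^2\le-\log(1-h^2)\le h^2/(1-h^2)$,

$$|\log Q-\log(1+x)|\le\frac{h^2|x-x^2/2|}{1-h^2}+\frac{h^4}{2(1-h^2)}+\frac{|x|^3}{3(1-|x|)}\le2u^3.$$

Hence $|Q-1-x|\le\frac54(e^{2u^3}-1)\le3u^3=1/M$, and $q(t)\ge0$.

The negative part of $q$ is therefore supported on $|t|>z\tau$. Since $2\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, its mass is at most

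$$M\big(2h\phi(z)+e^{-(z-h)^2/2}\big)\le3Me^{-2L}.$$

Removing this part and renormalizing each change $q$ by at most that amount in $L^1$. □

**Lemma 2.** *Let $S$ be a finite sum of independent positive semidefinite matrices of norm at most $b$, or a compound Poisson sum of such matrices. For $0<\eta\le1$, put*

$$B=(1+\eta)\|\mathbb ES\|+\frac b\eta\log\Big(1+\frac{2\operatorname{tr}\mathbb ES}{b}\Big).$$

*Then $\mathbb E\|S\|\le B$ and $\Pr[\|S\|>B+bx/\eta]\le e^{-x}$.*

*Proof.* For finite sums we use the matrix Chernoff estimate (Tropp, 2015, Lemmas 3.5.1 and 5.4.1):

$$\mathbb E\operatorname{tr}e^{tS}\le\operatorname{tr}e^{c\,\mathbb ES},\qquad c=(e^{tb}-1)/b,\quad t>0.$$

Take $t=\eta/b$, so that $c\le(1+\eta)t\le2/b$. Subtract $\operatorname{tr}I$ from both sides and use $e^y-1\le ye^y$ on the eigenvalues. This gives

$$\mathbb Ee^{t\|S\|}\le1+c\,(\operatorname{tr}\mathbb ES)\,e^{c\|\mathbb ES\|}\le e^{tB}.$$

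A compound Poisson sum is a distributional limit of Bernoulli-thinned finite sums with the same mean. Fatou's lemma extends the bound to that case. Jensen's and Markov's inequalities give the two claims. □

**Proof of Theorem 1.** Conditional on $\bar X$, write

$$V=X-\bar X,\qquad \theta=\mathbb EV,\qquad \lambda=\|\mathbb EVV^\top\|.$$

We have $\|V\|\le2A$ and $\hat\lambda\le4A^2$. Since $L^2\le2.2e^{L/2}$ and $e^{L/2}\ge400A^2/\eta^2$, we always have

$$1+\nu\le153A^2L^2/\eta^2\le e^L. \tag{7}$$

*Step 1: the rate is large enough.* Let $e$ be a top unit eigenvector of $\mathbb EVV^\top$. The variable $W=\langle V,e\rangle^2$ lies in $[0,4A^2]$ and has mean $\lambda$. For $t=\eta/(4A^2)$,

$$\mathbb Ee^{-tW}\le1-t\lambda+2t^2A^2\lambda\le e^{-t\lambda(1-\eta/2)}.$$

The estimate $\hat\lambda$ is at least the average of $k$ copies of $W$. By Markov's inequality, with probability at least $1-e^{-L}$,

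$$\lambda\le(1+\eta)(\hat\lambda+4AL/\eta).$$

On this event,

$$\nu\ge(1+\eta)^2\lambda+D,\qquad D=84AL^2\eta^{-3/2}. \tag{8}$$

In Steps 2–4, condition on any outcome of the first two lines of the algorithm that satisfies (8).

*Step 2: the covariance fits.* Every summand of $S$ has norm at most $b=4\tau^2A^2/\nu^2$, and $b<1$ by (8). Moreover,

$$\mathbb ES=\frac{1+\eta}{\nu}\,\mathbb EVV^\top,\qquad \frac{2\operatorname{tr}\mathbb ES}{b}\le\nu.$$

By Lemma 2, (7) and (8), with probability at least $1-e^{-L}$,

$$\|S\|+b\le\frac{(1+\eta)^2\lambda}{\nu}+\frac{3Lb}{\eta}\le\frac{(1+\eta)^2\lambda}{\nu}+\frac{D^2}{\nu^2}\le1. \tag{9}$$

*Step 3: an exact identity after stopping.* Give every $v_i$ and $v_j'$ an independent uniform arrival time in $[0,1]$. They form two independent marked Poisson processes. Let $S_t$ be the part of $S$ that has arrived by time $t$.

For fixed $\xi\in\mathbb R^d$, define

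$$H_t(\xi)=e^{-\|\xi\|^2/2+\mathrm i(1-t)\langle\theta,\xi\rangle}\prod_if_1(\langle v_i,\xi\rangle)\prod_jf_2(\langle v_j',\xi\rangle),$$

where the products range over arrivals up to time $t$. By (6), the product of the factors arriving in an interval of length $h$ has expectation $e^{\mathrm ih\langle\theta,\xi\rangle}$. Disjoint intervals are independent, so $H_t(\xi)$ is a martingale. The marks are bounded, so it is dominated by the integrable variable $c^{N_1+N_2}$ for a constant $c$ depending on $\xi$.

Let $t_*$ be the first time that $\|S_t\|>1-b$, or $1$ if there is no such time. Optional stopping gives

$$\mathbb EH_{t_*}(\xi)=e^{-\|\xi\|^2/2+\mathrm i\langle\theta,\xi\rangle}. \tag{10}$$

Each jump has norm at most $b$, so $S_{t_*}\preceq I$ on every path. Given the arrivals up to $t_*$, we can therefore define the map

$$(\zeta,Z)\longmapsto(1-t_*)\theta+\sum_iv_i+\sum_j\zeta_jv_j'+(I-S_{t_*})^{1/2}Z.$$

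Let $\pi$ be the image under this map of the signed product measure in which each $\zeta_j$ has density $q$ and $Z$ is standard Gaussian. By Lemma 1, its Fourier transform is $H_{t_*}$. Its total variation norm is at most $\|q\|_1^{N_2}$, which is integrable. Fubini's theorem, (10) and uniqueness of Fourier transforms yield

$$\mathbb E\pi=\mathcal N(\theta,I).$$

*Step 4: comparison with the algorithm.* Let $\tilde\pi$ be the probability measure obtained by using $\tilde q$ in place of $q$. Put $\Delta=\|q-\tilde q\|_1$. Expanding the product measure gives $\|\pi-\tilde\pi\|_1\le(1+\Delta)^{N_2}-1$. Thus, by Lemma 1 and (7),

$$\mathrm{TV}\big(\mathbb E\tilde\pi,\mathcal N(\theta,I)\big)\le\tfrac12\big(e^{\Delta\nu/M}-1\big)\le6e^{-L}.$$

The matrices $S_t$ increase with $t$. On the event (9) we therefore have $t_*=1$, and $\tilde\pi$ is exactly the conditional law of $Y-\bar X$.

Finally, $\bar X+\theta=\mathbb EX$ for every value of $\bar X$. Adding the failure probabilities of Steps 1 and 2,

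$$\mathrm{TV}\big(Y,\mathcal N(\mathbb EX,I)\big)\le8e^{-L}\le\beta.$$

*Step 5: the number of samples.* We have $\lambda\le\Lambda+\|\bar X-\mathbb EX\|^2$, so $\mathbb E\lambda\le\Lambda+A^2/k\le\Lambda+A$. Apply Lemma 2 conditionally on $\bar X$, with summand bound $4A^2/k$:

$$\mathbb E\hat\lambda\le(1+\eta)(\Lambda+A)+\frac{4A}{\eta}\log(1+2k).$$

The expected sample count is

$$2k+(1+1/M)\,\mathbb E\nu\le(1+\eta)^5\Lambda+O(AL^2\eta^{-3/2}).$$

Since $(1+\eta)^5\le1+31\eta=1+\alpha$, this proves (2). □

# B THE LOWER BOUND FOR EVERY DISTRIBUTION

**Proof of Theorem 2.** Let $P$ be the law of $X$ and $\theta$ its mean. We may assume $\mathbb EN<\infty$. We construct two alternatives whose means are at distance one from $\theta$. For either, the sampler's output law must change in total variation by at least

$$2\Phi(1/2)-1-2\beta\ge0.18.$$

First choose $z$ with $\|z\|\le A$ and $\|z-\theta\|\ge A$. Replace each sample independently by $z$ with probability $1/\|z-\theta\|$. This moves the mean by one. The original and modified runs agree unless one of the first $N$ samples is replaced, which has probability at most $\mathbb EN/A$. Hence $\mathbb EN\ge A/6$.

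For the second bound, assume $\Lambda>2A$, and let $e$ be a top unit eigenvector of $\mathrm{Cov}\,X$. Define

$$\frac{dP'}{dP}(x)=1+\frac{\langle x-\theta,e\rangle}{\Lambda}.$$

This is a probability distribution on the same ball, with mean $\theta+e$. For $|y|\le c<1$, we have $y-\log(1+y)\le y^2/(2(1-c))$. Taking $c=2A/\Lambda$ gives

$$\mathrm{KL}(P\|P')\le\frac1{2(\Lambda-2A)}.$$

Define $\kappa(\beta)$ as the infimum of $2\,\mathrm{KL}(Q\|Q')$ over laws $Q,Q'$ within total variation $\beta$ of $\mathcal N(0,1)$ and $\mathcal N(1,1)$, respectively. Clearly $\kappa\le1$. Pinsker's inequality gives $\kappa\ge4(0.18)^2>1/8$. Lower semicontinuity of relative entropy gives $\kappa(\beta)\to1$ as $\beta\to0$.

The laws of $\langle Y-\theta,e\rangle$ under $P$ and $P'$ form such a pair. By data processing and the chain rule for a stopped sequence,

$$\kappa(\beta)/2\le\mathbb EN\cdot\mathrm{KL}(P\|P').$$

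Thus $\mathbb EN\ge\kappa(\beta)(\Lambda-2A)$. □

# C LOSSLESS DP-SGD WITH RANDOM FREEZE

**Lemma 3.** *For every $g$ and unit vector $u$,*

$$\|\hat g\|\le C/\sqrt p,\qquad \mathbb E_m\langle\hat g,u\rangle^2\le C^2,\qquad\|\psi(g)\|\le C.$$

*If $\|g\|_\infty\le C/\sqrt d$, then $\psi(g)=g$ and $\mathrm{Cov}_m\,\hat g\preceq\frac{C^2}{pd}I$.*

*Proof.* The first bound follows from clipping. Since $\hat g$ is supported on the mask,

$$\mathbb E\langle\hat g,u\rangle^2\le\frac{C^2}{p}\,\mathbb E\|m\odot u\|^2=C^2.$$

Jensen's inequality gives the third bound.

Under the additional assumption, clipping is inactive, so $\hat g=m\odot g/p$ and $\psi(g)=g$. With $c=\mathbb E[m_1m_2]/p^2\in[0,1]$,

$$\mathrm{Cov}_m\,\hat g=(1/p-c)\operatorname{diag}(g_j^2)-(1-c)gg^\top\preceq\frac{C^2}{pd}I.\qquad\square$$

**Proof of Theorem 3.** By Lemma 3, $\|X\|\le R/\sqrt p$ and $\Lambda\le R^2$ after every history. Theorem 1 then gives part 2. It also lets us couple the next sparse and dense releases, following any common history, so that they disagree with probability at most $\beta/T$. A union bound proves part 1. Part 3 follows from Lemma 3 and the law of total covariance. □

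**Proof of Corollary 3.1.** Pad $d$ to a power of two. Let $U$ be the normalized Hadamard matrix times a diagonal matrix of independent uniform signs. Put $K=\sqrt{2\log(2ndT/\beta)}$. Apply Theorem 3 to the vectors $U\,\mathrm{clip}_C(g_i)$, with clipping parameter $KC$ and noise multiplier $\sigma/K$, and rotate each release back.

The trajectory of (1) is independent of $U$. Along that trajectory, Hoeffding's inequality and a union bound show that all $ndT$ rotated entries have magnitude at most $KC/\sqrt d$, except with probability $\beta$. On this event $\psi$ changes none of the vectors. With the noise coupled by the rotation, the two dense runs then coincide. Theorem 3 contributes a further error $\beta$. □

# D THE NUMBER OF GRADIENT ENTRIES

**Proof of Theorem 4.** Divide by $\sigma C$. The entries now lie in $[-a,a]$, where $a=1/(\sigma\sqrt d)$. Put $s=na$, so that $R\sqrt d+R^2=d(s+s^2)$.

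*Upper bound.* Fix a column with sum $\theta$. A uniformly chosen entry multiplied by $n$ is a variable $X\in[-s,s]$ with mean $\theta$.

Suppose first that $s\le1$. Repeat the following until a proposal is accepted.

1. Propose $y$ with density proportional to $\phi(y)e^{s|y|}$.
2. Draw a $\mathrm{Poisson}(2s|y|)$ number of copies of $X$.
3. Let each copy reject independently with probability $(1-X\operatorname{sign}(y)/s)/2$. Accept if none rejects.

Given $y$, acceptance has probability $e^{\theta y-s|y|}$. The accepted value therefore has law $\mathcal N(\theta,1)$. By Wald's identity, the expected number of reads is

$$e^{-\theta^2/2}\int2s|y|\phi(y)e^{s|y|}\,dy\le4se^{s^2/2}\big(s\Phi(s)+\phi(s)\big)\le8s.$$

If $s>1$, put $J=\lceil s^2\rceil$. Generate $J$ independent copies of $\mathcal N(\theta/\sqrt J,1)$ in this way, and divide their sum by $\sqrt J$. This costs at most $8s\sqrt J\le8(s+s^2)$ reads. Treat the columns independently, or read the whole matrix if that is cheaper.

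*Lower bound.* If $na^2>1$, restrict the inputs by reducing $a$ to $n^{-1/2}$, which makes $s^2=n$. It thus suffices to prove a bound $\Omega(d(s+s^2))$ when $na^2\le1$. Put $\rho=\min(s,1)$ and $\gamma=\rho/s$. The hypotheses give $\rho\sqrt d\ge64$.

Draw independent uniform signs $h_1,\dots,h_d$. Given these, let all entries be independent, with those of column $j$ taking the values $\pm a$ and having mean $\gamma ah_j$. For the true Gaussian release,

$$\mathbb E[h_j\sin Y_j]=e^{-1/2}\operatorname{Im}(\cos a+\mathrm i\gamma\sin a)^n.$$

The modulus of the power is at least $(1-a^2/2)^n\ge1/2$. Since $a\le1$, its argument $n\arctan(\gamma\tan a)$ lies in $[\rho,1.56\rho]\subset(0,\pi/2)$. The expectation is therefore at least $\frac12e^{-1/2}\sin\rho\ge\rho/4$.

Let $\Psi=\sum_jh_j\sin Y_j$. Its variance under the true release is at most $d$. By Chebyshev's inequality, a simulator with error at most $1/2$ must satisfy

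$$\Pr[\Psi\ge\rho d/8]\ge\frac12-\frac{64}{\rho^2d}.$$

Condition on the simulator's view, including its own randomness. The likelihood factorizes over columns, so the signs remain independent. Write $b_j$ for their conditional means. Then $\mathbb E\Psi_+\le\mathbb E\sum_j|b_j|+\sqrt d$, and consequently

$$\mathbb E\sum_j|b_j|\ge\rho d/32. \tag{11}$$

Let $N_j$ count the distinct entries read in column $j$, and let $N=\sum_jN_j$. An unread column has $b_j=0$, so (11) gives $\mathbb EN\ge\rho d/32$. This proves the claim for $s\le2$.

If $s>2$, then $\rho=1$ and $\gamma=1/s<1/2$. The quantity $\mathbb E|b_j|$ is the total variation distance between the views given $h_j=1$ and given $h_j=-1$. Each new entry of column $j$ contributes relative entropy

$$\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2,$$

and the other columns contribute none. Applying Pinsker's inequality in both directions and averaging gives $(\mathbb E|b_j|)^2\le\frac32\gamma^2\,\mathbb EN_j$. With (11) and Cauchy–Schwarz, this yields $\mathbb EN\ge ds^2/1536$.

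These bounds hold on average over the inputs, and hence for some input. □

**Proof of Proposition 5.** For $|\theta_j|\le s$, the density $\phi(y-\theta_j)$ dominates $\phi(|y|+s)$, which has mass $2\Phi(-s)$. With this probability, sample from the normalized common part without reading $\theta_j$. Otherwise read $\theta_j$ and sample from the normalized remainder. Doing this independently for each coordinate gives $\mathcal N(\theta,I)$.

Conversely, let $\theta\in\{-s,s\}^d$. Flipping coordinate $j$ changes the target law by $1-2\Phi(-s)$ in total variation. The two runs of a sampler can be coupled to agree unless coordinate $j$ is read. Every coordinate must therefore be read with probability at least $1-2\Phi(-s)$. □
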